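# Sharp Limits of Two-stage M-estimation for Bi-level Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to select variables at two levels is to choose groups with a penalized robust M-estimator and then choose individual variables by hard thresholding. Luo and Gao (2019) proved that this procedure is consistent when $k^2\log k=O(\log p)$, where $k$ is the number of variables in the important groups. In this paper, we determine how far their results extend for unweighted, even robust losses. We take the worst case over isotropic sub-Gaussian covariates and slightly contaminated normal errors, with $k\to\infty$, $n\gtrsim k\log p$, strong group signals and stationary points near the truth. The answer is governed by $\omega_n$, the second modulus of smoothness of the derivative of the loss at $\sqrt{k/n}$. At the usual penalty level, the group oracle property holds if and only if $n\omega_n^2=O(d_0\log p)$, where $d_0$ is the smallest size of an unimportant group. If the important groups are not singletons, the individual signal needed for exact selection is of order $\sqrt{\log k/n}+\omega_n$. For the Huber loss, these limits are $k=O(d_0\log p)$ and $\sqrt{k/n}$. For the Tukey and Cauchy losses, they are $k^2=O(nd_0\log p)$ and $\sqrt{\log k/n}+k/n$.

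**Keywords:** Bi-level variable selection, Huber loss, Lower bound, Modulus of smoothness, Oracle property.

## 1 Introduction

In many regression problems the covariates come in groups, and an important group may contain only a few important variables. The group Lasso (Yuan and Lin, 2006) and its concave versions (Huang et al., 2012) select whole groups, while the sparse group Lasso (Simon et al., 2013) also selects within groups. For Gaussian errors, the signal strength needed for such bi-level selection was determined by Liu et al. (2025).

For heavy-tailed or contaminated errors, Luo and Gao (2019) proposed a two-stage method. The first stage minimizes a robust loss with a concave group penalty, and the second stage thresholds the coefficients. Their theory asks little of the loss and the errors, but it has two restrictive features. First, it assumes $k^2\log k=O(\log p)$. Second, it bounds the error of each coefficient by the entire $\ell_2$ error, so the required individual signal is at least of order $\sqrt{k\log k/n}$.

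Earlier work suggests that both restrictions could be relaxed a great deal. For ungrouped covariates and under regularity conditions, Loh (2017) obtained the oracle property when $n\gtrsim\max\{k^2,k\log p\}$. Pan et al. (2021) obtained the same scaling for the Huber loss with a growing cutoff, under moment conditions. These are sufficient conditions. For unpenalized M-estimators in growing dimension, asymmetric errors are known to cause a second-order bias (Huber, 1973; Mammen, 1989). The closest result to ours is due to Lin et al. (2024), who identify a bias of order $k/n$ when $n\gtrsim k^{3/2}$ up to logarithms. They require a three times differentiable estimating function, which excludes the Huber loss.

In this paper, we give matching upper and lower bounds for each loss in a class that contains the Huber, Hampel, Tukey and Cauchy losses. The bounds hold in the whole range $n\gtrsim k\log p$ with $k\to\infty$, in the worst case over isotropic sub-Gaussian covariates and contaminated normal errors.

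For the Huber loss, the two restrictions turn out to be largely unavoidable. With groups of bounded size and the usual penalty level, the oracle property can fail as soon as $k/\log p\to\infty$, however large $n$ is. A single coefficient can have an error of order $\sqrt{k/n}$, which is the order of the whole $\ell_2$ error. An arbitrarily small fixed fraction of errors at the corner of the loss is enough to cause both failures. Smooth losses do better, but no loss in the class avoids an error of order $k/n$.

The lower bounds combine two known ideas. The first is that fitting many coefficients adds Gaussian noise to the residuals (El Karoui et al., 2013; Donoho and Montanari, 2016). The second is that the error of Gaussian smoothing is equivalent to the second modulus of smoothness (Ditzian and Ivanov, 1993). We prove the versions that we need. The upper bounds follow the usual route of a Bahadur representation (He and Shao, 2000) and a dual feasibility argument (Loh, 2017), with the modulus replacing a Taylor expansion.

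Section 2 describes the estimator, and Section 3 states the results. Section 4 constructs the least favorable examples. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

## 2 The Two-stage M-estimator

Consider i.i.d. observations from the model
$$y_i=x_i^T\beta^*+\epsilon_i,\qquad i=1,\dots,n,$$
where $\epsilon_i$ is independent of $x_i\in\mathbb R^p$. The coordinates are partitioned into groups $I_1,\dots,I_J$ of sizes $d_j\le n$, and $\beta_j$ is the part of $\beta$ in group $j$.

**Notation.** Let $S=\{j:\beta_j^*\ne0\}$, $s=|S|<J$, $I_S=\bigcup_{j\in S}I_j$ and $k=|I_S|$. Put
$$d_0=\min_{j\notin S}d_j,\qquad t=\sqrt{k/n}.$$
Let $\beta^{*I}_{\min}$ be the smallest absolute value of a nonzero coefficient. We write $\|\cdot\|$ for the $\ell_2$ norm and $Z$ for a standard normal variable. The symbols $P_n$ and $P$ denote sample and population averages. The constants $c,C>0$ may change from line to line. They depend only on the loss and on the fixed parameters in the assumptions.

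**The two stages.** We study the unweighted form of the estimator of Luo and Gao (2019).

- *Group Penalization (GP) Stage.* Find a stationary point $\hat\beta$ of
$$\mathcal L_n(\beta)+\sum_{j=1}^J\rho_j(\|\beta_j\|),\qquad \mathcal L_n(\beta)=\frac1n\sum_{i=1}^n l(y_i-x_i^T\beta).\tag{1}$$
- *Hard-thresholding (HT) Stage.* Set to zero the coordinates of $\hat\beta$ whose absolute value is below $\theta$. Call the result $\hat\beta^h(\theta)$.

Stationarity means that $-\nabla_j\mathcal L_n(\beta)\in\rho_j'(\|\beta_j\|)\,\partial\|\beta_j\|$ for every $j$, where $\rho_j'(0)$ is the right derivative. Luo and Gao also impose $\|\beta\|_1\le R$ with $R$ large. We take this constraint to be slack, as it is under the conditions of their oracle theorem.

**Assumption 1 (Penalty).** Each $\rho_j$ is continuous and nondecreasing on $[0,\infty)$ and differentiable on $(0,\infty)$, with $\rho_j'(0)=\lambda\sqrt{d_j}$. The function $\rho_j(u)+\mu u^2/2$ is convex, and $\rho_j'(u)=0$ for $u\ge\delta\lambda\sqrt{d_j}$.

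The $(\mu,\delta)$-amenable penalties of Luo and Gao, including group SCAD and group MCP, satisfy this assumption.

## 3 Statistical Properties

We first state the assumptions on the loss and the data. We then treat the GP Stage and the HT Stage in turn.

**Assumption 2 (Loss).** The loss $l$ is even, and its derivative $\psi=l'$ is bounded by $k_1$ and Lipschitz with constant $k_2$. The function $\psi'$ has a version that is continuous almost everywhere, and $A_0:=E\psi'(Z)>0$.

Since $A_0=E[Z\psi(Z)]$, the last condition holds whenever $u\psi(u)\ge0$ and $\psi\not\equiv0$. Thus the usual robust losses are covered, whether convex or not. Our results are expressed through the second modulus of smoothness
$$\omega(u)=\sup_{a\in\mathbb R,\ |h|\le u}|\psi(a+h)+\psi(a-h)-2\psi(a)|,\qquad \omega_n=\omega(t).$$
By Lemma 1 in the Appendix,
$$cu^2\le\omega(u)\le2k_2u\qquad(0<u\le1).\tag{2}$$
The upper order is attained when $\psi$ has a corner, as for the Huber and Hampel losses. The lower order is attained when $\psi'$ is Lipschitz, as for the Tukey and Cauchy losses. The choice $\psi'(u)=(1-u^2)_+^a$ with $0<a<1$ gives $\omega(u)\asymp u^{1+a}$.

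**Assumption 3 (Covariates).** We have $Ex=0$, and $x^Tu$ has sub-Gaussian norm at most $K$ for every unit vector $u$.

**Assumption 4 (Restricted strong convexity).** For all $\beta,\beta'$ in
$$\mathcal B=\Big\{\beta:\|\beta-\beta^*\|\le r,\ \|\beta-\beta^*\|_1\le r\sqrt{n/\log p}\Big\},$$
we have
$$\langle\nabla\mathcal L_n(\beta)-\nabla\mathcal L_n(\beta'),\beta-\beta'\rangle\ge\gamma\|\beta-\beta'\|^2-\tau\frac{\log p}{n}\|\beta-\beta'\|_1^2 .$$

Luo and Gao impose this inequality on the whole $\ell_2$ ball, which equals $\mathcal B$ when $p\log p\le n$. For larger $p$ and $\lambda\asymp\sqrt{\log p/n}$, their condition $\lambda\ge8\tau R\log p/n$ gives an $\ell_1$ restriction of the same order as ours.

We take the worst case over the class $\mathcal P$ of distributions for which $x$ satisfies Assumption 3, $Exx^T=I$, and
$$\epsilon\sim(1-\eta)N(0,1)+\eta H$$
for an arbitrary distribution $H$. Here $K$ is a fixed, sufficiently large constant. The contamination fraction $\eta$ is any fixed number in $(0,\eta_0]$, where $\eta_0$ is small and depends only on $l$ and $K$.

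**Proposition 1.** *Under Assumption 2, there are $\gamma,\tau>0$ and $r\in(0,1]$, depending only on $l$ and $K$, with the following property. If $\log p=o(n)$, then Assumption 4 holds with probability tending to one, uniformly over $\mathcal P$.*

Statements about $\mathcal P$ use these values of $\gamma,\tau,r$. The group oracle estimator $\hat\beta^{\mathcal O}$ minimizes $\mathcal L_n$ over the vectors supported on $I_S$ and within distance $r$ of $\beta^*$. Our first theorem allows any error distribution.

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\mu<\gamma$ and $n\ge Ck\log p$. Suppose also that*
$$\lambda\ge C\Big(\sqrt{\frac{\log p}{n}}+\frac{\omega_n}{\sqrt{d_0}}\Big)$$
*and*
$$\|\beta_j^*\|\ge\delta\lambda\sqrt{d_j}+C\Big(\sqrt{\frac{d_j+\log p}{n}}+\omega_n\Big)\qquad(j\in S).\tag{3}$$
*Then, outside an event of probability $C/k$, Assumption 4 implies that $\hat\beta^{\mathcal O}$ is the unique stationary point of (1) in $\mathcal B$.*

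The next theorem shows that the term $\omega_n/\sqrt{d_0}$ is necessary, for every loss and every group structure.

**Theorem 2.** *Suppose Assumption 2 holds, $k\to\infty$, $n\ge Ck\log p$ and $n\omega_n^2\to\infty$. There is a sequence of distributions in $\mathcal P$ such that, for any $\beta^*$ with group support $S$, the following holds with probability tending to one. The estimator $\hat\beta^{\mathcal O}$ is not a stationary point of (1) for any penalty satisfying Assumption 1 with $\lambda\le c\,\omega_n/\sqrt{d_0}$.*

We now turn to the HT Stage. A variable is *misclassified* if exactly one of its true and estimated coefficients is zero.

**Theorem 3.** *Suppose the conditions of Theorem 1 hold and $C\sqrt{\log k/n}\le\theta\le\beta^{*I}_{\min}/2$. Let $\hat\beta$ be a stationary point in $\mathcal B$. Then, outside an event of probability $C/k$, Assumption 4 implies that $\hat\beta^h(\theta)$ misclassifies at most $C\omega_n^2/\theta^2$ variables.*

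In particular, selection is exact when $\theta$ also exceeds a large multiple of $\omega_n$. The following theorem matches this count for all group penalties and thresholds at once.

**Theorem 4.** *Suppose Assumption 2 holds, $k\to\infty$, $n\ge Ck\log p$, and $d_j\ge2$ for all $j\in S$. There are constants $c,M_0>0$ with the following property. Let $M\ge M_0$, and let $b=b_n$ satisfy $\sqrt n\,b\to\infty$ and $b\le c\,\omega_n$. Put*
$$m=\lfloor(c\,\omega_n/b)^2\rfloor .$$
*Then there are distributions in $\mathcal P$ and vectors $\beta^*$, with $\beta^{*I}_{\min}=b$ and $\min_{j\in S}\|\beta^*_j\|\ge M$, such that the following holds with probability tending to one. For all penalties $\rho_j$ differentiable on $(0,\infty)$, every stationary point with $\|\hat\beta-\beta^*\|\le r$, and every $\theta$, the estimator $\hat\beta^h(\theta)$ misclassifies at least $3m/4$ variables.*

The conclusion holds on a single event. It therefore covers adaptive group weights, cross-validation, and even tuning with knowledge of $\beta^*$.

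**Remark 1.** For the Huber loss with cutoff $\alpha$, the distribution $H$ in Theorems 2 and 4 may be any distribution on $[\alpha-t,\alpha+t]$. In particular, the fixed error law $(1-\eta)N(0,1)+\eta\delta_\alpha$ works, where $\delta_\alpha$ is the point mass at $\alpha$.

**Remark 2.** Luo and Gao also assume $E\epsilon=0$. Our examples can be made to satisfy this by moving mass $n^{-2}$ of the contamination to a distant point. This changes the law of the sample by at most $1/n$ in total variation.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\mu<\gamma$, $k\to\infty$ and $n\ge Ck\log p$. Consider stationary points in $\mathcal B$, and require success with probability tending to one, uniformly over $\mathcal P$ and over all $\beta^*$ satisfying (3).*

*(i) The oracle property holds for some $\lambda=O(\sqrt{\log p/n})$ if and only if $n\omega_n^2=O(d_0\log p)$.*

*(ii) If $d_j\ge2$ for $j\in S$, the smallest lower bound on $\beta^{*I}_{\min}$ under which some tuning gives exact selection is of order $\sqrt{\log k/n}+\omega_n$.*

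The table gives these limits for the standard losses.

| Loss | $\omega_n$ | Condition in (i) | Signal in (ii) |
|---|---|---|---|
| Huber, Hampel | $\sqrt{k/n}$ | $k=O(d_0\log p)$ | $\sqrt{k/n}$ |
| Tukey, Cauchy | $k/n$ | $k^2=O(nd_0\log p)$ | $\sqrt{\log k/n}+k/n$ |

By (2), every loss in Assumption 2 lies between these rows. Hence, in a theorem that covers the Huber loss, the condition $k^2\log k=O(\log p)$ can be weakened to $k=O(d_0\log p)$ and no further.

## 4 Least Favorable Examples

The covariates in our examples consist of one contrast of a factor and interactions of that factor with Gaussian variables. Let $Q$ be uniform on $\{1,\dots,5\}$, and let $g\sim N(0,I_p)$ be independent of $Q$. We call the observations with a given value of $Q$ a stratum. Define the contrast
$$\xi=\sqrt{5/2}\,\big(1\{Q=1\}-1\{Q=2\}\big).$$
Take disjoint sets of coordinates $N$, $D$ and $W$, with $|D|=m\ge1$. Let $\mathbf 1\in\mathbb R^D$ be the vector of ones, and let $\Pi$ be the projection onto its orthogonal complement. Set
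$$\begin{aligned}
x_N&=\sqrt5\,1\{Q=1\}\,g_N, & x_D&=\xi\,\mathbf 1/\sqrt m+\sqrt5\,1\{Q=3\}\,\Pi g_D,\\
x_W&=\sqrt5\,1\{Q=4\}\,g_W, & x_O&=\sqrt5\,1\{Q=5\}\,g_O,
\end{aligned}\tag{4}$$
where $O$ contains all other coordinates. This vector is centered and isotropic, and its sub-Gaussian norm is bounded by an absolute constant.

**Example 4.1 (Group level).** Let $N=I_S$ and $W=\emptyset$. Let $D$ be one coordinate of an unimportant group of size $d_0$.

**Example 4.2 (Individual level).** Give one coordinate in each important group the coefficient $M$, and place these coordinates in $O$. Among the other coordinates of $I_S$, choose $W$ and $D$ of size $m$ each, and let $N$ be the rest. The coefficients equal $b$ on $W$ and zero on $N\cup D$.

Under the conditions of Theorem 4, $m\le Ck/(nb^2)=o(k)$. Thus $k/4\le|N|\le k$ in both examples for large $n$. The contamination $H$ is supplied by Lemma 3 in the Appendix.

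The mechanism is as follows. Fitting the coefficients in $N$ adds noise of size about $t$ to the residuals in stratum 1, and none in stratum 2. This noise changes the mean of $\psi$ by a second difference of $\psi$, which can be as large as $\omega_n$. The estimator attributes the resulting gap between the two strata to the contrast $\xi$.

**Remark 3.** The data in Example 4.2 do identify the support when $b\ge C\sqrt{\log p/n}$. Consider the vector $P_n[x\operatorname{sign}(y)]$. Its mean is zero at every null coordinate, at least $cb$ on $W$, and at least $c/\sqrt s$ at the large coefficients. Indeed, the normal part of the errors gives these lower bounds, and the contamination makes a nonnegative contribution. With probability tending to one, all coordinates are within $C\sqrt{\log p/n}$ of their means. Thresholding this vector therefore selects exactly.

## 5 Discussion

We have determined, up to constants, the worst-case limits of the unweighted two-stage M-estimator near the true parameter. For losses satisfying Assumption 2, the orders of these limits depend only on the smoothness of $\psi$. Luo and Gao recommend the Cauchy and Tukey losses because they redescend. Our results give a separate reason to prefer them to the Huber loss, and this reason applies equally to smooth convex losses.

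The lower bounds are worst-case statements. They use asymmetric contamination and covariates that are uncorrelated but dependent. For a given error law, the proofs of Theorems 1 and 3 work with $\omega_n$ replaced by $t^2$ plus the modulus of $u\mapsto E\psi(\epsilon-u)$ at $t$. Hence the Huber loss satisfies the upper bounds in the second row of the table when the errors have a bounded density. We do not treat covariate weights, a cutoff estimated from the data, or penalties that act within groups.

## Appendix: Proofs

Throughout, we write
$$U(\Delta)=-\nabla\mathcal L_n(\beta^*+\Delta)=P_n\,x\,\psi(\epsilon-x^T\Delta).$$
When $n\ge Ck\log p$, Assumption 4 gives
$$\langle U(0)-U(\Delta),\Delta\rangle\ge\tfrac{\gamma}{2}\|\Delta\|^2\quad\text{if }\operatorname{supp}\Delta\subseteq I_S\text{ and }\|\Delta\|\le r.\tag{5}$$

### A.1 Proof of Proposition 1

Choose the version of $\psi'$ to be bounded by $k_2$, and let $f(u)=\inf_v\{\psi'(v)+L|u-v|\}$. Then $f$ is $L$-Lipschitz, $|f|\le k_2$ and $f\le\psi'$. As $L\to\infty$, it converges to $\psi'$ at every continuity point. We can therefore fix $L$ and $\eta_0$ so that $Ef(\epsilon)\ge A_0/2$ throughout $\mathcal P$.

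Fix a small $\vartheta>0$ and let $k'=\lceil\vartheta n/\log p\rceil$. Define
$$\Gamma_1=P_nf(\epsilon)xx^T-Ef(\epsilon)\,I,\qquad\Gamma_2=P_nxx^T,\qquad\Gamma_T=\frac1n\sum_{i\in T}x_ix_i^T\quad(|T|\le\vartheta n).$$
Taking a $1/4$-net of the unit sphere on each support of size $2k'$ gives at most $e^{C\vartheta n}$ vectors. There are at most $(e/\vartheta)^{\vartheta n}$ sets $T$. By Bernstein's inequality and a union bound, with probability tending to one,
$$|u^T\Gamma_1u|\le C\sqrt\vartheta,\qquad u^T\Gamma_2u\le2,\qquad u^T\Gamma_Tu\le C\vartheta\log(e/\vartheta)\le C\sqrt\vartheta$$
for all such $T$ and all $2k'$-sparse unit vectors $u$.

We use Lemma 12 in the supplement of Loh and Wainwright (2012). It states that if $|u^T\Gamma u|\le a$ for all $2k'$-sparse unit vectors, then
$$|\nu^T\Gamma\nu|\le27a\big(\|\nu\|^2+\|\nu\|_1^2/k'\big)\quad\text{for all }\nu.$$
For $\beta^*+\Delta\in\mathcal B$, this gives $P_n(x^T\Delta)^2\le54r^2(1+1/\vartheta)$. If $r$ is small in terms of $\vartheta$, at most $\vartheta n$ observations have $|x_i^T\Delta|>\vartheta$. Since
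$$f(\epsilon-u)\ge f(\epsilon)-L\vartheta-2k_2\,1\{|u|>\vartheta\},$$
we obtain
$$P_nf(\epsilon-x^T\Delta)(x^T\nu)^2\ge\frac{A_0}{2}\|\nu\|^2-C\sqrt\vartheta\big(\|\nu\|^2+\|\nu\|_1^2/k'\big).$$
Choose $\vartheta$ with $C\sqrt\vartheta\le A_0/4$. Take $\nu=\beta-\beta'$, integrate along the segment from $\beta'$ to $\beta$, and use $f\le\psi'$. This proves the claim with $\gamma=A_0/4$ and $\tau=A_0/(4\vartheta)$. $\square$

### A.2 Proofs of Theorems 1 and 3

We need two lemmas. For a function $f$, write $f_\sigma(u)=Ef(u+\sigma Z)$.

**Lemma 1.** *(i) For $a,u>0$, we have $\omega(au)\le(1+a)^2\omega(u)$. Moreover, (2) holds.*

*(ii) If $f$ is bounded and continuous, with second modulus at most $\omega$, then*
$$\|f_\sigma-f\|_\infty+\sigma^2\|f_\sigma''\|_\infty+\sigma\|\partial_\sigma f_\sigma\|_\infty\le C\omega(\sigma).$$

*(iii) We have $\omega(\sigma)\le C\|\psi_\sigma-\psi\|_\infty$.*

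*Proof.* (i) A second difference with step $jh$ is a sum of $j^2$ second differences with step $h$. This gives the first claim. Since $\psi$ is bounded and nonconstant, it is not affine, so $\omega(1)>0$. Thus $\omega(u)\ge\omega(1)u^2/4$ for $u\le1$. The upper bound in (2) follows from the Lipschitz property.

(ii) Put $Y=f(u+\sigma Z)+f(u-\sigma Z)-2f(u)$, so that $|Y|\le(1+|Z|)^2\omega(\sigma)$. The claim follows from the identities
$$f_\sigma(u)-f(u)=\tfrac12EY,\qquad\sigma^2f_\sigma''(u)=\tfrac12E[(Z^2-1)Y],\qquad\partial_\sigma f_\sigma=\sigma f_\sigma''.$$

(iii) By scaling, take $\sigma=1$. For $|h|\le1$,
$$\frac{2\cos(hz)-2}{e^{-z^2/2}-1}=\big(2-2\cos(hz)\big)+\frac{2-2\cos(hz)}{e^{z^2/2}-1}.$$
The last function and its derivative are bounded in $L^2$, uniformly in $h$. It is therefore the Fourier transform of a function with uniformly bounded $L^1$ norm. Hence the left side is the Fourier transform of a signed measure $\pi_h$ of uniformly bounded total variation. Comparing the transforms of the convolution kernels gives
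$$\psi(\cdot+h)+\psi(\cdot-h)-2\psi=\pi_h*(\psi_\sigma-\psi),$$
which proves the claim. $\square$

**Lemma 2.** *Let $\Theta$ be a subset of the ball of radius 2 in $\mathbb R^d$, with $0\in\Theta$. Suppose $f_v$ is continuous in $v\in\Theta$, $f_0=0$, and $f_v-f_{v'}$ has sub-exponential norm at most $L\|v-v'\|$. Then, with probability at least $1-2e^{-z}$,*
$$\sup_{v\in\Theta}|(P_n-P)f_v|\le CL\Big(\sqrt{\frac{d+z}{n}}+\frac{d+z}{n}\Big).$$

*Proof.* This is the standard chaining bound. Take $2^{1-j}$-nets of size at most $(3\cdot2^j)^d$, starting from $\{0\}$. A link at level $j\ge1$ has sub-exponential norm at most $CL2^{-j}$. Apply Bernstein's inequality to each link with exponent $z+Cjd$, take a union bound, and sum over $j$. $\square$

**Proof of Theorem 1.** We work on the event that Assumption 4 holds. The other events excluded below have total probability at most $C/k$.

*Step (i): Expansion of the score.* The vector $U(0)$ is centered, with sub-Gaussian norm at most $C/\sqrt n$. Thus $\|U_{I_S}(0)\|\le Ct$ with probability at least $1-e^{-k}$. By (5), the error $\hat\Delta=\hat\beta^{\mathcal O}-\beta^*$ satisfies $\|\hat\Delta\|\le C_1t<r$ for some $C_1\ge1$. In particular, $U_{I_S}(\hat\Delta)=0$.

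The function $\phi(u)=E\psi(\epsilon-u)$ has second modulus at most $\omega$. Let $A=-\phi_t'(0)$, so that $|A|\le k_2$. Lemma 1(ii) and a Taylor expansion of $\phi_t$ give
$$|\phi(u)-\phi(0)+Au|\le C\omega_n(1+u^2/t^2).$$
Let $\Sigma=Exx^T$. For a unit vector $v$ and $\|\Delta\|\le C_1t$, it follows that
$$\big|E\,x^Tv\{\phi(x^T\Delta)-\phi(0)\}+Av^T\Sigma\Delta\big|\le C\omega_n .$$

Apply Lemma 2 to the functions $x^Tv\{\psi(\epsilon-x^T\Delta)-\psi(\epsilon)\}$, indexed by $(v,\Delta/(C_1t))$, with $L=Ct$. Use $z=k$ when $v$ is supported on $I_S$, and $z=2\log p$ when it is supported on $I_j$. Since $t^2\le C\omega_n$, the remainder $\mathcal R(\Delta)=U(\Delta)-U(0)+A\Sigma\Delta$ satisfies
$$\|\mathcal R_{I_S}(\Delta)\|\le C\omega_n,\qquad\|\mathcal R_j(\Delta)\|\le C\Big(\omega_n+\sqrt{\frac{d_j+\log p}{n}}\Big).\tag{6}$$
These bounds hold for all $j$ and all $\Delta$ supported on $I_S$ with $\|\Delta\|\le C_1t$.

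*Step (ii): Expansion of the oracle estimator.* If $A\Sigma_{I_SI_S}\succeq(\gamma/4)I$, define $\Delta^\circ=(A\Sigma_{I_SI_S})^{-1}U_{I_S}(0)$, padded with zeros. Otherwise, define $\Delta^\circ=0$. We claim that
$$\|\hat\Delta-\Delta^\circ\|\le C\omega_n.\tag{7}$$
In the first case, this follows from (6) and $U_{I_S}(\hat\Delta)=0$. In the second case, there is a unit vector $v$ on $I_S$ with $Av^T\Sigma v<\gamma/4$. Applying (5) and (6) at $\Delta=tv$ gives
$$\gamma t^2/2\le\gamma t^2/4+Ct\omega_n.$$
Thus $t\le C\omega_n$, and (7) follows from $\|\hat\Delta\|\le C_1t$.

The vectors $\Delta^\circ$ and $U(0)-A\Sigma\Delta^\circ$ have sub-Gaussian norm at most $C/\sqrt n$. Outside an event of probability $C/k$, their restrictions to each group $j$ have norm at most $C\sqrt{(d_j+\log p)/n}$, and
$$\|\Delta^\circ\|_\infty\le C\sqrt{\log k/n}.\tag{8}$$
Combining these bounds with (3), (6) and (7), we get
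$$\|\hat\beta^{\mathcal O}_j\|\ge\delta\lambda\sqrt{d_j}\quad(j\in S),\qquad\|U_j(\hat\Delta)\|\le\tfrac12\lambda\sqrt{d_j}\quad(j\notin S).\tag{9}$$
Hence $\hat\beta^{\mathcal O}$ is stationary. It belongs to $\mathcal B$ because $k\le n/\log p$.

*Step (iii): Uniqueness.* Assumption 1 implies
$$\lambda\sqrt{d_j}-\mu u\le\rho_j'(u)\le\mu\big(\delta\lambda\sqrt{d_j}-u\big)_+ .$$
Let $\hat\beta^{\mathcal O}+\nu\in\mathcal B$ be stationary. By these inequalities and (9),
$$\langle U_j(\hat\Delta)-U_j(\hat\Delta+\nu),\nu_j\rangle\le\mu\|\nu_j\|^2-\tfrac12\lambda\sqrt{d_j}\,\|\nu_j\|\,1\{j\notin S\}.$$
Summing over $j$ and using Assumption 4 gives
$$(\gamma-\mu)\|\nu\|^2+\frac\lambda2\|\nu_{I_S^c}\|_1\le2\tau\frac{\log p}{n}\Big(k\|\nu\|^2+\|\nu_{I_S^c}\|_1^2\Big).$$
Since $\|\nu_{I_S^c}\|_1\le r\sqrt{n/\log p}$, the conditions on $n$ and $\lambda$ force $\nu=0$. $\square$

**Proof of Theorem 3.** By Theorem 1, $\hat\beta=\hat\beta^{\mathcal O}$. At a misclassified coordinate, $\hat\Delta$ has absolute value at least $\theta$. By (8), $\hat\Delta-\Delta^\circ$ has absolute value at least $\theta/2$ there. By (7), there are at most $C\omega_n^2/\theta^2$ such coordinates. $\square$

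### A.3 Proofs of Theorems 2 and 4

We first choose the contamination. Put $V_0=E\psi(Z)^2$ and
$$\Lambda(a;\sigma,\kappa)=\psi_\sigma\big(a-\kappa\psi(a)\big)-\psi(a).$$
Since $\psi$ is odd, $\Lambda$ is odd in $a$.

**Lemma 3.** *There are $c_1,\delta_1>0$, depending only on $l$, with the following property. For every sufficiently small $u>0$, put $\sigma_0=u\sqrt{V_0}/A_0$ and $\kappa_0=u^2/A_0$. Then there is a point mass $H$ such that*
$$\Big|\int\Lambda(a;\sigma,\kappa)\,dH(a)\Big|\ge c_1\omega(u)\quad\text{if }\Big|\frac{\sigma}{\sigma_0}-1\Big|\le\delta_1\text{ and }\Big|\frac{\kappa}{\kappa_0}-1\Big|\le\delta_1.\tag{10}$$
*For the Huber loss, any distribution $H$ on $[\alpha-u,\alpha+u]$ satisfies (10).*

*Proof.* Let $\Lambda^*=\sup_a|\Lambda(a;\sigma_0,\kappa_0)|$. The shift by $\kappa_0\psi(a)$ changes $\psi_{\sigma_0}$ by at most $k_1k_2\kappa_0$. Parts (i) and (iii) of Lemma 1 therefore give
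$$\omega(u)\le C(\Lambda^*+u^2).\tag{11}$$

We next show that $\Lambda^*\ge cu^2$. Let $\chi$ be smooth with compact support. Moving the Gaussian kernel onto $\chi$ gives
$$\int\chi\,(\psi_{\sigma_0}-\psi)=\frac{\sigma_0^2}{2}\int\psi\chi''+o(u^2).$$
Also, $\|\psi_{\sigma_0}''\|_\infty\le C/u$, and $\psi_{\sigma_0}'\to\psi'$ locally in $L^1$. Hence
$$\int\chi(a)\big\{\psi_{\sigma_0}(a-\kappa_0\psi(a))-\psi_{\sigma_0}(a)\big\}\,da=-\kappa_0\int\chi\psi\psi'+o(u^2).$$
Adding these identities and integrating by parts, we find
$$\lim_{u\to0}\frac1{u^2}\int\chi(a)\Lambda(a;\sigma_0,\kappa_0)\,da=-\frac1{2A_0^2}\int\chi'\,\big(V_0\psi'-A_0\psi^2\big).$$
Suppose the limit were zero for every $\chi$. Then $V_0\psi'-A_0\psi^2$ would be constant almost everywhere. Its expectation under $N(0,1)$ is zero, so $\psi'=(A_0/V_0)\psi^2$. Together with $\psi(0)=0$, this forces $\psi\equiv0$, contradicting $A_0>0$. Thus some $\chi$ gives a nonzero limit, and $\Lambda^*\ge cu^2$ for small $u$.

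By (11), $\Lambda^*\ge c\,\omega(u)$. Choose $a$ with $|\Lambda(a;\sigma_0,\kappa_0)|\ge\Lambda^*/2$, and let $H$ be the point mass at $a$. On the range in (10), we have $|\partial_\sigma\Lambda|\le C\omega(u)/u$ and $|\partial_\kappa\Lambda|\le k_1k_2$. So $\Lambda$ varies by at most $C\delta_1\omega(u)$ on this range, and (10) holds for small $\delta_1$.

For the Huber loss, $\psi(a)=a-(a-\alpha)_++(-a-\alpha)_+$. Uniformly for $|a-\alpha|\le u$, this gives
$$\Lambda(a;\sigma,\kappa)=-\sigma E\big(Z-|a-\alpha|/\sigma\big)_++O(u^2)\le-cu,$$
which proves the last claim. $\square$

For the rest of this subsection, use the design (4) with $q=|N|\in[k/4,k]$. Take $H$ from Lemma 3 with $u=\sqrt{5q/n}$, so that $t\le u\le\sqrt5\,t$. Note that $t\to0$ and $\log p=o(n)$. By Proposition 1, (5) holds with probability tending to one. Write
$$U_\xi(\Delta)=\mathbf 1^TU_D(\Delta)/\sqrt m=P_n\,\xi\,\psi(\epsilon-x^T\Delta).$$
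The next lemma shows that every approximate fit on $N$ produces a large score for $\xi$.

**Lemma 4.** *Suppose $n\omega_n^2\to\infty$. There are $c_0,\delta_0>0$ such that, with probability tending to one, every $\Delta$ supported on $N$ with*
$$\|\Delta\|\le r,\qquad\|U_N(\Delta)\|\le\delta_0(\|\Delta\|+t)$$
*satisfies $|U_\xi(\Delta)|\ge c_0\,\omega_n$.*

*Proof.* The constants $C$ in this proof do not depend on $\delta_0$ or $\eta$. For $\delta_0\le\gamma/4$, inequality (5) and the bound $\|U_N(0)\|\le Ct$ give $\|\Delta\|\le Ct$.

Condition on the stratum labels. Stratum 1 contains $n_1=(1+o_P(1))n/5$ observations, which we index by $1,\dots,n_1$. Let $g_i\in\mathbb R^q$ be their vectors $g_N$, and let $G$ be the matrix with these rows. With $h=\sqrt5\,\Delta_N$, define
$$V(h)=\frac1{n_1}\sum_{i=1}^{n_1}g_i\psi(\epsilon_i-g_i^Th),\qquad B(h)=\frac1{n_1}\sum_{i=1}^{n_1}\big\{\psi(\epsilon_i-g_i^Th)-\psi(\epsilon_i)\big\}.$$
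Then $\|h\|\le Ct$ and $\|V(h)\|\le C\delta_0t$. Moreover,
$$U_\xi(\Delta)=U_\xi(0)+\sqrt{5/2}\,\frac{n_1}{n}B(h).$$
Since $U_\xi(0)=O_P(n^{-1/2})=o_P(\omega_n)$, it suffices to bound $|B(h)|$ from below.

*Step (i): Location of $h$.* For fixed $h\ne0$, Gaussian integration by parts gives $EV(h)=-A_hh$, where $A_h=E\psi_{\|h\|}'(\epsilon)$. At $h=0$, the same identity holds with the constant $A_0$. Uniformly for $\|h\|\le Ct$,
$$|A_h-A_0|\le2k_2\eta+o(1).$$
By Lemma 2, with probability tending to one, $\|V(h)-V(0)+A_hh\|\le Ct^2$ on this ball. Therefore
$$\|h-h^\circ\|\le C\delta_0t,\qquad\text{where }h^\circ=V(0)/A_h.\tag{12}$$

*Step (ii): The value of $B(h^\circ)$.* Let $\Psi=(\psi(\epsilon_i))_{i\le n_1}$, $e=\Psi/\|\Psi\|$ and $\zeta=G^Te$. Given the errors, $\zeta\sim N(0,I_q)$ is independent of $(I-ee^T)G$. Take an independent $Z_0\sim N(0,1)$ and put
$$(Z_1,\dots,Z_{n_1})^T=(I-ee^T)G\,\zeta/\|\zeta\|+Z_0e.$$
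This vector is standard normal and independent of the errors. Since $V(0)=\|\Psi\|\zeta/n_1$, we have the exact identity
$$g_i^Th^\circ=\sigma Z_i+\kappa\psi(\epsilon_i),\qquad\sigma=\frac{\|\Psi\|\,\|\zeta\|}{n_1A_h},\qquad\kappa=\frac{\|\zeta\|(\|\zeta\|-Z_0)}{n_1A_h}.$$
Now $\|\zeta\|^2=q(1+o_P(1))$ and $\|\Psi\|^2/n_1=V_0+O(\eta)+o_P(1)$. If $\eta_0$ is small, $(\sigma,\kappa)$ therefore lies in the range in (10), with probability tending to one and uniformly in $h$.

Apply Lemma 2 to the two-parameter family $\psi(\epsilon-\kappa\psi(\epsilon)-\sigma Z)-\psi(\epsilon)$, with $|\sigma|+|\kappa|\le Ct$. Its sample means are uniformly within $O_P(t/\sqrt n)=o_P(t^2)$ of their expectations. For fixed parameters, the expectation is $E\Lambda(\epsilon;\sigma,\kappa)$. The normal part of the errors contributes zero, because $\Lambda$ is odd. Lemma 3 now gives
$$|B(h^\circ)|\ge\eta c_1\omega_n-o_P(\omega_n).\tag{13}$$

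*Step (iii): From $h^\circ$ to $h$.* For fixed $v$, the mean of $B(v)$ is
$$\bar B(v)=E\psi_{\|v\|}(\epsilon)-E\psi(\epsilon).$$
For small $\delta_0$, both $\|h\|$ and $\|h^\circ\|=\sigma$ are of order $t$. Lemma 1(ii) and (12) give $|\bar B(h)-\bar B(h^\circ)|\le C\delta_0\omega_n$.

To control $B-\bar B$, cover the ball of radius $Ct$ by $(C/\delta_0)^q$ balls of radius $\delta_0t$. Apply Lemma 2 to the increments within distance $C\delta_0t$ of each center, with $L=C\delta_0t$ and $z=Cq\log(1/\delta_0)$. By a union bound, with probability tending to one,
$$|(B-\bar B)(h)-(B-\bar B)(h^\circ)|\le C\delta_0\sqrt{\log(1/\delta_0)}\;t^2$$
for all pairs satisfying (12). Hence $|B(h)-B(h^\circ)|\le C\sqrt{\delta_0}\,\omega_n$. Choosing $\delta_0$ small in terms of $\eta$ and using (13), we obtain $|B(h)|\ge\eta c_1\omega_n/2$. $\square$

**Proof of Theorem 2.** Use Example 4.1. As in the proof of Theorem 1, with probability tending to one, the oracle error satisfies $\|\hat\Delta\|<r$ and $U_N(\hat\Delta)=0$. Lemma 4 gives $|U_\xi(\hat\Delta)|\ge c_0\omega_n$. Stationarity in the unimportant group containing $\xi$ would require $|U_\xi(\hat\Delta)|\le\lambda\sqrt{d_0}$. This fails for every $\lambda\le c_0\omega_n/(2\sqrt{d_0})$. $\square$

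**Proof of Theorem 4.** Use Example 4.2. Fix a small constant $\delta_2\le\min\{\gamma/32,1/4\}$, and put $c=\delta_2/4$ and $M_0=2+2k_1/\delta_2$. The assumptions imply
$$n\omega_n^2\to\infty,\qquad\sqrt{m/n}=o(b\sqrt m),\qquad b\sqrt m\le\delta_2\omega_n/4.$$
All events used below have probability tending to one, and none depends on the penalty or on $\theta$. Let $\hat\beta=\beta^*+\Delta$ be stationary, with $\|\Delta\|\le r\le1$.

*Step (i): The effect of the penalty is small.* For $j\in S$, we have $\hat\beta_j\ne0$. Stationarity thus gives $U_j(\Delta)=a_j\hat\beta_j$ for some scalar $a_j$. At the coordinate of this group with coefficient $M$, the estimate is at least $M-1$. The score there is at most $2k_1$ in absolute value, since every covariate has sample mean absolute value at most 2. Hence $|a_j|\le\delta_2$, and
$$\|U_T(\Delta)\|\le\delta_2\|\hat\beta_T\|\qquad\text{for every }T\subseteq I_S.\tag{14}$$

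Write $\Delta_D=\Delta_\xi\mathbf 1/\sqrt m+\Delta_\perp$, where $\Delta_\perp=\Pi\Delta_D$. By (4), $U_W$ depends only on $\Delta_W$, and $\Pi U_D$ depends only on $\Delta_\perp$. The scores $U_N$ and $U_\xi$ depend only on $(\Delta_N,\Delta_\xi)$. We may therefore apply (5) to $\Delta_W$ and to $\Delta_\perp$ separately. Together with (14), this gives
$$\|\Delta_W\|\le\tfrac18b\sqrt m+O_P\big(\sqrt{m/n}\big),\qquad\|\Delta_\perp\|\le\tfrac18|\Delta_\xi|+O_P\big(\sqrt{m/n}\big).\tag{15}$$
The random terms come from $\|U_W(0)\|$ and $\|U_D(0)\|$, so they do not depend on $\Delta$.

*Step (ii): The contrast has a large coefficient.* We claim that $|\Delta_\xi|>\delta_2\omega_n$. Suppose otherwise. Then (15) gives $\|\Delta_D\|\le\omega_n$, and (14) gives
$$|U_\xi(\Delta)|\le\delta_2\omega_n,\qquad\|U_N(\Delta)\|\le\delta_2\|\Delta_N\|.$$
Replacing $\Delta_\xi$ by zero changes $U_\xi$ and $U_N$ by at most $C|\Delta_\xi|$. This holds because $\psi$ is Lipschitz, $\xi$ is bounded, and the design matrix on $N$ has operator norm at most $C\sqrt n$. Since $\omega_n\le2k_2t$, we get
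$$|U_\xi(\Delta_N)|\le C\delta_2\omega_n,\qquad\|U_N(\Delta_N)\|\le C\delta_2(\|\Delta_N\|+t).$$
For sufficiently small $\delta_2$, this contradicts Lemma 4.

*Step (iii): Counting the errors.* By (15) and Step (ii),
$$\|\Delta_W\|\le b\sqrt m/2,\qquad\|\Delta_\perp\|\le|\Delta_\xi|/4.$$
The first bound shows that at least $3m/4$ coordinates in $W$ have estimates of absolute value at most $2b$. The second shows that at least $3m/4$ coordinates in $D$ have estimates of absolute value at least
$$\frac{|\Delta_\xi|}{2\sqrt m}>\frac{\delta_2\omega_n}{2\sqrt m}\ge2b.$$
A threshold $\theta>2b$ removes the former, which are important. A threshold $\theta\le2b$ keeps the latter, which are unimportant. $\square$

### A.4 Proof of Corollary 1

(i) If $n\omega_n^2=O(d_0\log p)$, apply Proposition 1 and Theorem 1 with $\lambda$ a large multiple of $\sqrt{\log p/n}$. Otherwise, $n\omega_n^2/(d_0\log p)\to\infty$ along a subsequence. On that subsequence, Theorem 2 rules out every $\lambda=O(\sqrt{\log p/n})$.

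(ii) Sufficiency follows from Proposition 1 and Theorem 3. For necessity, we may pass to subsequences and treat two cases.

If $\omega_n\ge\sqrt{\log k/n}$, apply Theorem 4 with $b=c\,\omega_n$ and with $M$ large enough for (3).

If $\omega_n<\sqrt{\log k/n}$, take standard normal covariates and errors. Give each important group one large coefficient, and place a coefficient $b$ at one of the remaining $k-s\ge k/2$ coordinates of $I_S$. The Kullback–Leibler divergence between any two of these models is $nb^2$. By Fano's inequality, every method fails in one of them with probability at least
$$1-\frac{nb^2+\log2}{\log(k/2)}.$$
This is bounded away from zero when $b=\tfrac12\sqrt{\log k/n}$. $\square$
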